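# Nonconvex Total Variation Denoising by the Inertial DC Algorithm: A Nearly Parametric Rate for Images with Axis-Parallel Edges

Claude

*Autonomous unpublished manuscript*

**Abstract** We study image denoising by isotropic total variation with a smooth, increasing and strictly concave penalty, a model that can be written as a *Difference of Convex* (DC) program. Suppose that an image with $n$ pixels is constant on the $M$ cells of a square grid, as a QR code is, and that its nonzero jumps lie between fixed positive bounds. Suppose also that the noise is sub-Gaussian with an arbitrary fixed level. For a suitable fidelity parameter of order $1/\log n$, we prove that with high probability every global minimizer has total squared error $O(M\log^3 n)$. The inertial DC algorithm, run with exact subproblems and a proximal parameter at most of that order, nearly matches this when started at the convex anisotropic estimate. Every subsequent iterate has error $O(M\log^6 n)$ and is within $O(M\log^5 n)$ of the global optimal value. Nonconvexity is necessary: for a single straight edge in Gaussian noise, every choice of penalty and fidelity parameter that makes the objective convex has error at least of order $n^{1/4}$.

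**Keywords** DC programming · Nonconvex total variation · Image denoising · Oracle inequalities

**Mathematics Subject Classification (2020)** 90C26 · 49J52 · 62G08 · 94A08

## 1 Introduction

This work concerns the nonconvex denoising problem

$$\min_{x\in\mathbb R^n} f(x),\qquad f(x):=\frac\mu2\|x-b\|^2+TV_\phi(x),\qquad TV_\phi(x):=\sum_p\phi(\|(\nabla x)_p\|), \tag{1}$$

where $b$ is a noisy image with $n=N^2$ pixels, $\nabla$ is the forward-difference gradient and $\phi$ is concave. De Oliveira and Tcheou [3] wrote (1) as a DC program and applied to it an inertial version, InDCA, of the DC algorithm of [13]. On a QR code and a checkerboard they obtained better restorations than with the convex model $\phi(r)=r$. Their theory guarantees criticality of cluster points. It leaves open whether the computed image is close to the true one, whether it is nearly optimal for (1), and whether a better tuned convex model would do as well. We answer these three questions for large images and a specific starting point.

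Let us measure accuracy by the total squared error, and consider an image that is constant on $M$ equal squares. If the squares are known, averaging costs $M\sigma^2$ in white noise of variance $\sigma^2$. This is the *parametric rate*. Other types of estimators attain it up to logarithms, for instance dyadic trees [4] and a penalty on mixed second differences [11].

Convex total variation does not attain it. For its anisotropic version, Hütter and Rigollet [7] bound the error by the length of the edges, up to logarithms. Chatterjee and Goswami [2] improve the dependence on $n$ to $n^{1/4}$ and show that this exponent is sharp. Zhang [15] has recently obtained $M^{3/4}n^{1/4}$, again up to logarithms.

For nonconvex penalties, Nikolova [10] describes the edges of local minimizers, and [8] gives parameters for which $f$ remains convex. The error bounds of [6, 14] grow with the number of nonzero differences of the image, which can be of order $\sqrt{Mn}$ here. We know of no earlier result showing that (1) improves on the rate of convex total variation.

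Our results are stated in terms of a complexity $K$, defined in (3), which is $O(M\log n)$ for the images above. Fix the penalty, the noise level and the range of the nonzero jumps, and take $1/\mu$ to be a large multiple of $\log n$. The following statements hold with high probability.

- The objective grows quadratically around the true image on all of $\mathbb R^n$, up to an additive term. Hence global minimizers have error $O(K\log^2n)$ (Theorem 1).
- Start InDCA at the convex anisotropic estimate, with exact subproblems and proximal parameter $O(\mu)$. Then all subsequent iterates have error $O(K\log^5 n)$ and optimality gap $O(K\log^4 n)$ (Theorem 2).

In contrast, for one image with $K\le3$ and Gaussian noise, every convex instance of (1) has error $\Omega(n^{1/4})$. So does our starting point (Theorem 3).

Taking DC steps from a convex estimate is a known device in sparse regression [5, 16], and it is used for images in [9]. The oracle theory of [5] needs an initial estimate that is accurate in every coordinate. This cannot be expected when the noise is comparable to the contrast, because the pixels at a corner cannot be reliably classified. Nor are all critical points accurate (Example 1).

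We proceed instead by slicing the penalty across the edges, as in the theory of free-discontinuity problems [1]. Concavity then controls every increment except one per slice. The remaining increments may displace an edge, and we control such displacements by averaging the noise along the edge.

Section 2 gives the assumptions and two examples, and Section 3 states the algorithm. The upper bounds are proved in Section 4 and the lower bound in Section 5. Section 6 discusses the limits of the results.

## 2 Notation, Assumptions and Illustrative Examples

Let $\Omega=\{1,\dots,N\}^2$ with $N\ge3$, and let $u_1,u_2$ be the coordinate vectors. Distances between pixels are taken in the maximum norm.

A *bond* $\beta=(p,i)$, with *base* $p$ and *direction* $i$, joins two pixels $p,p+u_i\in\Omega$. We put $\nabla_\beta x=x_{p+u_i}-x_p$. The vector $(\nabla x)_p\in\mathbb R^2$ collects the increments of the bonds based at $p$, with zero for a missing bond. Then $\|\nabla x\|^2\le8\|x\|^2$. We write

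$$TV(x)=\sum_p\|(\nabla x)_p\|,\qquad TV_1(x)=\sum_\beta|\nabla_\beta x|,$$

so that $TV\le TV_1\le\sqrt2\,TV$.

**Assumption A1.** *The function $\phi:\mathbb R_+\to\mathbb R_+$ is of class $C^1$, with $\phi(0)=0$ and $\phi'(0)=1$. Its derivative is positive and strictly decreasing.*

This covers the four derivatives listed in [3, Table 2], for every value of their parameter.

**Assumption A2.** *The data are $b=x^\circ+\xi$, where $x^\circ$ is deterministic and $\mathbb E\exp\langle\xi,v\rangle\le\exp(\sigma^2\|v\|^2/2)$ for all $v\in\mathbb R^n$. A deterministic reference image $x^*$ is given, all of whose nonzero increments satisfy $0<h\le|\nabla_\beta x^*|\le H$.*

The main case is $x^*=x^\circ$, but $x^\circ$ may be arbitrary. Put

$$\nu=b-x^*,\qquad L=(1+\sigma^2)\log n,\qquad\lambda=1/\mu,\qquad\tau(s)=\min\{|s|,h\}. \tag{2}$$

A bond with $\nabla_\beta x^*\ne0$ is an *edge bond*. Two bonds $(p,i)$ and $(q,j)$ are *aligned* if $i=j$ and $p_i=q_i$, that is, if they cross the same grid line. The *clearance* $r(\beta)$ of an edge bond $\beta=(p,i)$ is the minimum of $p_i$, $N-p_i$ and the distances from $p$ to the bases of the edge bonds not aligned with $\beta$. Define

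$$K=1+\sum_{\beta\text{ edge bond}}\frac1{1+r(\beta)},\qquad R^2=(1+\sigma^2)K+\|x^\circ-x^*\|^2. \tag{3}$$

Thus $K-1$ never exceeds the length of the edges. If $x^*$ is constant on the $M$ cells of a grid of side $m\ge2$, then $r((p,i))\ge\operatorname{dist}(p_j,m\mathbb Z)$ for $j\neq i$. Summing over at most $2M$ cell sides gives

$$K\le1+4M(1+\log m). \tag{4}$$

Let $G(a)=\|a\|-\phi(\|a\|)$ for $a\in\mathbb R^2$. This function is convex and $C^1$. Its gradient is $G'(a)=(1-\phi'(\|a\|))a/\|a\|$, with $G'(0)=0$, so $\|G'\|\le1$. The decomposition of [3] is $f=f_1-f_2$, where $\rho>0$ and

$$f_1(x)=\frac{\mu+\rho}2\|x-b\|^2+TV(x),\qquad f_2(x)=\frac\rho2\|x-b\|^2+\sum_pG((\nabla x)_p).$$

Since $f_2$ is differentiable, critical points and $d$-stationary points coincide. An image $x$ is critical if and only if there are $z_p\in\partial\|\cdot\|((\nabla x)_p)$ such that $\zeta(p):=\lambda\phi'(\|(\nabla x)_p\|)z_p$ satisfies

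$$b_p=x_p+\zeta_1(p-u_1)-\zeta_1(p)+\zeta_2(p-u_2)-\zeta_2(p)\qquad\text{for all }p. \tag{5}$$

Terms that correspond to missing bonds are omitted.

*Example 1* (A $d$-stationary point with a displaced edge.) Let $N=2m$, and let $b_p=x^*_p$ be $0$ for $p_1\le m$ and $1$ otherwise. Assume $\lambda\ge1/(1-\phi'(1/2))$ and $m\ge4\lambda+3$. By the intermediate value theorem, some $J\in[1/2,1]$ satisfies $J=1-c_1-c_2$, where

$$c_1=\frac{1+\lambda\phi'(J)}{m+1},\qquad c_2=\frac{\lambda\phi'(J)}{m-1}.$$

Set $x_p=c_1$ for $p_1\le m+1$ and $x_p=1-c_2$ otherwise. Take $\zeta_2=0$, and let $\zeta_1$ be the partial sums of $x-b$ in direction 1. These sums lie in $[0,\lambda]$, equal $\lambda\phi'(J)$ at $p_1=m+1$, and vanish at $p_1=N$. Hence (5) holds. The error of $x$ is at least $N/4$, although $K\le3$ and there is no noise.

*Example 2* (An oblique edge.) Let $N$ be even, and let $x^*$ be the indicator of $\{p_1>N/2+\lfloor p_2/4\rfloor\}$. Let $b=x^*+\xi$, with independent $\mathcal N(0,\sigma^2)$ entries and fixed $\sigma>0$. For $q=(N/2+s,4s)$ with $1\le s<N/4$, adding the indicator $\mathbf 1_q$ to $x^*$ only moves one step of the staircase. It leaves $TV_\phi$ unchanged.

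Let $x=x^*+e$ be a global minimizer. Since $\phi$ is 1-Lipschitz,

$$0\le\lambda[f(x+\mathbf 1_q)-f(x)]\le\tfrac12+e_q-\xi_q+2\lambda\sum_{p\in\{q,\,q-u_1,\,q-u_2\}}\|(\nabla e)_p\|.$$

Summing $(\xi_q-\frac12)_+^2$ over $s$ gives $\|e\|^2\ge c_\sigma N/(1+\lambda)^2$ with probability tending to one. Here $K=O(N)$. For $\lambda$ of order $\log n$, Theorem 1 below is therefore sharp for this image up to logarithms, and the parametric rate does not extend to edges of arbitrary orientation.

## 3 A Warm-Started Inertial DC Algorithm

Fix $\kappa>0$. In Sections 3 and 4, the letters $c,C,C_0,C_1$ denote positive constants that depend only on $\phi,h,H,\kappa$. The values of $c$ and $C$ may change from line to line. The constant $C_0$ is that of Lemma 3.

**Algorithm 1** InDCA with a convex start

1. Choose $\mu>0$, $\rho\in(0,\kappa\mu]$ and $\gamma\in[0,\rho/2)$. Put $\lambda_0=C_0L$.
2. Set $x^{-1}=x^0=\arg\min_x\frac12\|x-b\|^2+\lambda_0TV_1(x)$.
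3. For $k=0,1,\dots$, set
$$x^{k+1}=\arg\min_x\ f_1(x)-\langle f_2'(x^k)+\gamma(x^k-x^{k-1}),x\rangle.$$

Step 3 is the method of [3] with exact subproblems. No parameter depends on the number or position of the edges. We shall use the following descent property.

**Lemma 1** ([3, Lemma 2]) *The sequence $f(x^k)+\frac{\rho-\gamma}2\|x^k-x^{k-1}\|^2$ is nonincreasing.*

## 4 Error Analysis

Assume A1 and A2 throughout this section. Let $\theta=1-\phi'(h)\in(0,1)$. Fix $t>0$ so small that

$$t\Big(1+\frac4h\Big)\le\frac18,\qquad\|G'(a)-G'(a')\|\le\frac\theta8\quad\text{whenever }\|a'\|\le H,\ \|a-a'\|\le6t. \tag{6}$$

### 4.1 Geometry of the Edges

An edge bond $\beta=(p,i)$ is *regular* if $r(\beta)\ge8$. In that case let $D_\beta=\lfloor r(\beta)/4\rfloor$, and define its *window*

$$W_\beta=\{p+su_i:-D_\beta<s\le D_\beta\}\subset\Omega.$$

The bond $\beta$ splits the window into two halves of $D_\beta$ pixels each. Given an image $v$, choose in each half a pixel that minimizes $|v|$, and call these two pixels the *anchors*. Let $\delta_\beta(v)$ be the sum of the two minima. Let $\Gamma_\beta(v)$ be the straight path of bonds between the anchors. It contains $\beta$, and the triangle inequality gives

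$$|v_p|+|v_{p+u_i}|\le\delta_\beta(v)+\sum_{\beta'\in\Gamma_\beta(v)\setminus\{\beta\}}|\nabla_{\beta'}v|. \tag{7}$$

For an integer $1\le\ell\le N/2$, partition $\{1,\dots,N\}$ into intervals with lengths in $[\ell,2\ell)$. Products of two such intervals are called *blocks*. An edge bond *touches* a block if the block contains its base or meets its window. Direction $i$ is *free* in a block if no edge bond of direction $i$ touches it. A block with no free direction is *bad*.

**Lemma 2** *The following statements hold.*

*(a) Distinct windows are disjoint, and windows of non-aligned bonds are at distance at least 4. The only edge bond based in $W_\beta$ is $\beta$.*

*(b) Let $\beta=(p,i)$ be an edge bond with $r(\beta)\ge2$, let $j\ne i$, and suppose $p\pm u_j\in\Omega$. Then $(p\pm u_j,i)$ is an edge bond with clearance at most $r(\beta)+1$.*

*(c) There are at most $8K$ irregular edge bonds, and $\sum_\beta\delta_\beta(v)\le4\sqrt K\|v\|$ for all $v$.*

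*(d) There are at most $CK$ bad blocks.*

*Proof* (a) Windows of distinct aligned bonds lie on distinct parallel lines. The bases of non-aligned bonds $\beta,\beta'$ are at distance at least $\max\{r(\beta),r(\beta')\}$. Every window lies within a quarter of the clearance from its base. These facts give all the claims.

(b) Otherwise the unit square bounded by the two bonds would have an edge bond of direction $j$ among its sides, and then $r(\beta)\le1$. The bound on the clearance holds because the two bonds are aligned.

(c) Each irregular edge bond contributes at least $1/8$ to $K$. For regular bonds we have $D_\beta\ge(1+r(\beta))/8$ and $\delta_\beta(v)\le\sqrt{2/D_\beta}\,\|v|_{W_\beta}\|$. Apply the Cauchy–Schwarz inequality and (a).

(d) A bad block $Q$ is touched by edge bonds $\beta,\beta'$ of different directions. Hence

$$\max\{r(\beta),r(\beta')\}\le\tfrac14r(\beta)+\tfrac14r(\beta')+2\ell.$$

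So $r(\beta)\le4\ell$, and the base of $\beta$ is within distance $\ell$ of $Q$. Take $\ell$ consecutive aligned bonds starting from $\beta$, which is possible because $N\ge2\ell$. By (b), either one of them is an edge bond with clearance at most 1, or all are edge bonds with clearance at most $5\ell$. In both cases the edge bonds based within distance $2\ell$ of $Q$ contribute at least $1/6$ to $K$. Each bond is counted for a bounded number of blocks. □

In every block that is not bad, choose one free direction. Let $T$ be the set of bonds that lie inside such a block and have the chosen direction. By construction, $T$ contains no edge bond and no bond of any path $\Gamma_\beta(v)$.

### 4.2 Two Bounds on the Noise

**Lemma 3** *There are a choice of $\ell=\lceil CL\rceil$ and a constant $C_0$ with the following property. If $N\ge2\ell$, then with probability at least $1-1/n$ every $v\in\mathbb R^n$ satisfies*

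$$|\langle\nu,v\rangle|\le C_0L\big(TV(v)+R\|v\|\big), \tag{8}$$

$$|\langle\nu,v\rangle|\le t\|v\|_1+t\|v\|^2+C_0L\Big(\sum_{\beta\in T}\tau(\nabla_\beta v)+R\|v\|\Big). \tag{9}$$

*Proof* Since $\|\nu-\xi\|\le R$, it suffices to treat $\xi$. We use three events, each of probability at least $1-1/(3n)$.

By [7], the columns of the Moore–Penrose inverse $\nabla^\dagger$ of the incidence matrix of the $N\times N$ grid have norm at most $C\sqrt{\log n}$. A union bound gives the first event:

$$\|(\nabla^\dagger)^\top\xi\|_\infty\le C\sigma\log n,\qquad n^{-1/2}\Big|\sum_p\xi_p\Big|\le C\sigma\sqrt{\log n}.$$

Every $v$ is the sum of its mean and $\nabla^\dagger\nabla v$, so (8) follows.

The second event is that $|\sum_{p\in I}\xi_p|\le C\sqrt{|I|L}$ for all horizontal and vertical intervals $I$. It follows from a union bound over at most $2N^3$ intervals. Choose $\ell=\lceil(C/t)^2L\rceil$ with this value of $C$. Then the mean $\bar\xi_I$ satisfies $|\bar\xi_I|\le t$ whenever $|I|\ge\ell$. If $|I|<2\ell$, the partial sums of $\xi-\bar\xi_I$ on $I$ are at most $CL$ in absolute value. Summation by parts gives

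$$\Big|\sum_{p\in I}\xi_pv_p\Big|\le|\bar\xi_I|\,\|v|_I\|_1+CL\sum_{\beta\text{ in }I}|\nabla_\beta v|. \tag{10}$$

Split each block that is not bad into full segments in its chosen direction. Cut these segments at the bonds with $|\nabla_\beta v|>h$, and apply (10) to each piece $I$. Inside a piece, $|\nabla_\beta v|=\tau(\nabla_\beta v)$.

On an uncut segment, the first term of (10) is at most $t\|v|_I\|_1$. On a piece of a cut segment, it is at most

$$C\sqrt L\,\|v|_I\|\le t\|v|_I\|^2+CL.$$

The number of such pieces is at most twice the number of cuts, hence at most $(2/h)\sum_T\tau(\nabla_\beta v)$.

It remains to treat the union $S$ of the bad blocks. By Lemma 2(d), $|S|\le CKL^2$. A union bound over a $\frac12$-net of the unit sphere of $\mathbb R^S$ gives the third event:

$$\|\xi|_S\|\le C\sigma\big(\sqrt{|S|}+\sqrt{\log n}\big)\le CLR.$$

This completes (9). □

### 4.3 Global Growth of the Objective

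Fix any image $x$. Let $e=x-x^*$, $\Gamma_\beta=\Gamma_\beta(e)$ and $\delta_\beta=\delta_\beta(e)$. If some increment of $x$ on $\Gamma_\beta$ has size at least $h/4$, select one such bond and call it *principal*. All unselected bonds of the grid are *ordinary*.

Let $\psi$ be the odd function with $\psi(s)=\min\{s,(h/2-s)_+\}$ for $s\ge0$. It vanishes at $0$ and for $|s|\ge h/2$, and it satisfies $|\psi(s)-\psi(s')|\le\tau(s-s')$.

**Lemma 4** *With $w_p=\psi(e_p)$,*

$$TV_\phi(x)-TV_\phi(x^*)\ge c\Big(\sum_{\beta\text{ ordinary}}\tau(\nabla_\beta x)+TV(w)\Big)-C\big(K+\sqrt K\|e\|\big).$$

*Proof* Let $\bar\phi(s)=\phi(\min\{s,H\})$. This function is concave, nondecreasing and 1-Lipschitz.

*Step 1: one path.* Let $\beta$ be regular and $J=|\nabla_\beta x^*|$. We claim that

$$\sum_{\beta'\in\Gamma_\beta}\bar\phi(|\nabla_{\beta'}x|)\ge\phi(J)-\delta_\beta+c\sum_{\beta'\in\Gamma_\beta\text{ ordinary}}\tau(\nabla_{\beta'}x). \tag{11}$$

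The sizes of the increments on $\Gamma_\beta$ add up to at least $J-\delta_\beta$.

If there is no principal bond, every size $a$ is below $h/4$. Then $\bar\phi(a)\ge s_1a$, where

$$s_1:=\frac{\phi(h/4)}{h/4}>s_0:=\frac{\phi(h)}h\ge\frac{\phi(J)}J.$$

Writing $s_1=s_0+(s_1-s_0)$ and using $s_0\le1$ gives (11).

If there is a principal bond, note that for $A\ge h/4$ and $a\ge0$,

$$\bar\phi(A)+\bar\phi(a)-\bar\phi(A+a)=\int_0^a[\bar\phi'(s)-\bar\phi'(A+s)]\,ds\ge\frac{\phi'(h/8)-\phi'(h/4)}8\,\tau(a).$$

Add the ordinary sizes to the principal one, one at a time. Since $\bar\phi((J-\delta_\beta)_+)\ge\phi(J)-\delta_\beta$, we again obtain (11).

*Step 2: summation.* Let $\mathcal B$ be the set of bases of path bonds. By Lemma 2(a), each $q\in\mathcal B$ is the base of exactly one path bond. Denote its increment by $a_q$, and the other, *transverse*, component of $(\nabla x)_q$ by $a_q^\perp$. Put

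$$\varrho_q=\phi(\|(\nabla x)_q\|)-\bar\phi(|a_q|)\ge0,$$

$$Y=\sum_{q\notin\mathcal B}\phi(\|(\nabla x)_q\|)+\sum_{q\in\mathcal B}\varrho_q+\sum_{\text{ordinary path bonds}}\tau(\nabla_\beta x)+\sum_\beta\delta_\beta+K.$$

The bases of irregular edge bonds contribute at most $CK$ to $TV_\phi(x^*)$. Summing (11) and using Lemma 2(c), we get

$$TV_\phi(x)-TV_\phi(x^*)\ge cY-C(K+\sqrt K\|e\|). \tag{12}$$

It remains to bound the two terms in the statement by $CY$.

*Step 3: ordinary bonds.* For every bond $\beta$ based at $q$ we have $s_0\tau(\nabla_\beta x)\le\phi(\|(\nabla x)_q\|)$. For $q\in\mathcal B$ this gives

$$s_0\tau(a_q^\perp)\le\varrho_q+(H/h)\tau(a_q).$$

Call an ordinary bond *controlled* unless it is the transverse bond at the base of a principal bond. The two inequalities show that the sum of $\tau(\nabla_\beta x)$ over controlled bonds is at most $CY$.

Now let $(q,i)$ be principal, with transverse bond $(q,j)$. Suppose first that $|a_q^\perp|\ge h/16$. Then $\varrho_q\ge c$. Indeed, $\varrho_q\ge\phi(2H)-\phi(H)$ when $|a_q|\ge2H$, and for $|a_q|\le2H$ the claim follows from strict monotonicity of $\phi$ and compactness. Hence $\tau(a_q^\perp)\le C\varrho_q$.

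Suppose next that $|a_q^\perp|<h/16$. The pixel $q'=q-u_i$ lies in $\Omega$, and

$$a_q^\perp=\nabla_{(q',j)}x-\nabla_{(q',i)}x+\nabla_{(q'+u_j,i)}x.$$

By Lemma 2(a), $q'$ is not the base of a principal bond, and $q'+u_j$ lies in no window of direction $j$. So the first two bonds on the right are controlled, and the third is either controlled or principal. If it is controlled, use subadditivity of $\tau$. If it is principal, its increment has size at least $h/4$, so one of the first two has size at least $3h/32>|a_q^\perp|$.

Each controlled bond is used a bounded number of times. Therefore the sum of $\tau(\nabla_\beta x)$ over all ordinary bonds is at most $CY$.

*Step 4: the variation of $w$.* On an ordinary bond that is not an edge bond, $|\nabla_\beta w|\le\tau(\nabla_\beta e)=\tau(\nabla_\beta x)$. Irregular edge bonds contribute at most $CK$. At most two bonds remain on each path $\Gamma_\beta$, namely $\beta$ and the principal bond.

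Every pixel $q$ of the path is joined to one of the anchors, say $\hat q$, by ordinary path bonds. The difference $x^*_{\hat q}-x^*_q$ belongs to $\{0,\pm J\}$, where $\psi$ vanishes. Thus

$$|w_q|=|\psi(x_q-x^*_q)-\psi(x^*_{\hat q}-x^*_q)|\le\tau(x_q-x^*_{\hat q})\le\delta_\beta+\sum_{\beta'\in\Gamma_\beta\text{ ordinary}}\tau(\nabla_{\beta'}x).$$

Applying this to the endpoints of the remaining bonds gives $TV(w)\le TV_1(w)\le CY$. The lemma now follows from (12). □

**Theorem 1** *Assume A1 and A2. There are constants $C_1$ and $C$ such that, if $N\ge C_1L$ and $\lambda=1/\mu\ge C_1L$, then with probability at least $1-1/n$,*

$$\|x-x^*\|^2\le4\lambda\,[f(x)-f(x^*)]+C\lambda^2R^2\qquad\text{for all }x\in\mathbb R^n. \tag{13}$$

*In particular, every global minimizer $\hat x$ of (1) satisfies $\|\hat x-x^\circ\|^2\le C\lambda^2R^2$.*

*Proof* Work on the event of Lemma 3. Write $e=w+v$, with $w$ as in Lemma 4. Both parts are bounded pointwise by $|e|$, and $v_p=0$ when $|e_p|\le h/4$. Hence $\|v\|_1\le(4/h)\|e\|^2$.

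Bonds in $T$ are ordinary and are not edge bonds, so $\tau(\nabla_\beta v)\le2\tau(\nabla_\beta x)$ on $T$. Let $Z$ denote the bracket multiplying $c$ in Lemma 4. Apply (8) to $w$ and (9) to $v$. By (6),

$$|\langle\nu,e\rangle|\le\tfrac18\|e\|^2+CL(Z+R\|e\|).$$

Together with Lemma 4, this yields

$$\begin{aligned}\lambda[f(x)-f(x^*)]&=\tfrac12\|e\|^2-\langle\nu,e\rangle+\lambda[TV_\phi(x)-TV_\phi(x^*)]\\&\ge\tfrac38\|e\|^2+(c\lambda-CL)Z-C\lambda(R^2+R\|e\|).\end{aligned}$$

For large $C_1$ the coefficient of $Z$ is nonnegative, and Young's inequality gives (13). The last assertion follows because $\|x^*-x^\circ\|\le R$. □

### 4.4 Accuracy of the Iterates

For an image $x$, let $B(x)$ be the number of pixels $p$ with $\|(\nabla x)_p-(\nabla x^*)_p\|>6t$. We first show that the starting point has few such pixels, even though its squared error may be large. The proof uses truncation in the manner of Stampacchia [12]. Write $e^k=x^k-x^*$.

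**Lemma 5** *On the event of Lemma 3, $B(x^0)\le CL^2R^2$ and*

$$|\langle e^0,v\rangle|\le CL\big(TV(v)+R\|v\|\big)\qquad\text{for all }v. \tag{14}$$

*Proof* Optimality gives $e^0=\nu-\lambda_0\nabla^\top z$ with $z_\beta\in\partial|\cdot|(\nabla_\beta x^0)$. This identity and (8) imply (14).

Now take $v_p=\operatorname{sign}(e^0_p)(|e^0_p|-t)_+$. The inner product of the same identity with $v$ is

$$\|v\|^2+t\|v\|_1+\lambda_0\sum_\beta z_\beta\nabla_\beta v=\langle\nu,v\rangle.$$

If $\beta$ is not an edge bond, then $z_\beta\nabla_\beta v=|\nabla_\beta v|$, because $v$ is a nondecreasing function of $e^0$. On edge bonds the term is at least $-|\nabla_\beta v|$. Use (7) for the regular ones and the Cauchy–Schwarz inequality for the others. The paths are disjoint and avoid $T$, so Lemma 2(c) gives

$$\sum_\beta z_\beta\nabla_\beta v\ge\sum_{\beta\in T}|\nabla_\beta v|-12\sqrt K\|v\|.$$

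By (9) and $\lambda_0=C_0L$, we obtain $(1-t)\|v\|^2\le13C_0LR\|v\|$. Hence at most $CL^2R^2$ pixels satisfy $|e^0_p|>2t$. If $\|(\nabla e^0)_p\|>6t$, then one of $p$, $p+u_1$, $p+u_2$ is such a pixel. □

The next lemma explains the gain from a DC step. The linearized penalty has slope about 1 away from the edges, and at most about $1-\theta$ across them.

**Lemma 6** *Let $x,x'$ be images, $e=x-x^*$, $z_p\in\partial\|\cdot\|((\nabla x)_p)$ and $g_p=G'((\nabla x')_p)$. Then*

$$\sum_p\langle z_p-g_p,(\nabla e)_p\rangle\ge c\,TV(e)-C\sqrt{K+B(x')}\,\|e\|.$$

*Proof* Put $\epsilon=\theta/8$. Let $P$ be the set of bases of regular edge bonds. Let $S$ consist of the pixels counted by $B(x')$ and the bases of irregular edge bonds.

If $p\notin P\cup S$, then $(\nabla x)_p=(\nabla e)_p$, and $\|g_p\|\le\epsilon$ by (6). The corresponding term is at least $(1-\epsilon)\|(\nabla e)_p\|$.

If $p\in P\setminus S$ is the base of $\beta=(p,i)$, then $(\nabla x^*)_p=\pm Ju_i$ with $J\in[h,H]$. Monotonicity of the subdifferential gives $\langle z_p,(\nabla e)_p\rangle\ge\pm\nabla_\beta e$. By (6), $g_p$ is within $\epsilon$ of $\pm(1-\phi'(J))u_i$. So the term is at least

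$$-(1-\theta)|\nabla_\beta e|-\epsilon\|(\nabla e)_p\|.$$

For $p\in S$, the respective bound holds after subtracting $3\|(\nabla e)_p\|$. The total amount subtracted is at most $C\sqrt{K+B(x')}\,\|e\|$.

Define

$$V=\sum_{p\notin P}\|(\nabla e)_p\|,\qquad U=\sum_{(p,i)\text{ regular}}(|e_p|+|e_{p+u_i}|).$$

By (7) and Lemma 2, $U\le V+4\sqrt K\|e\|$. For a regular bond $(p,i)$, the transverse increment of $e$ has size at most $|e_p|+|e_{p+u_j}|$ when it is present. In that case $(p+u_j,i)$ is an edge bond by Lemma 2(b). Therefore

$$\sum_{p\in P}\|(\nabla e)_p\|\le3U+C\sqrt K\|e\|,\qquad TV(e)\le4V+C\sqrt K\|e\|.$$

Up to the error term in the statement, the sum is thus at least

$$(1-\epsilon)V-(1-\theta)V-3\epsilon V=\theta V/2.$$

The bound on $TV(e)$ completes the proof. □

**Theorem 2** *Assume A1 and A2, and run Algorithm 1 with $\rho\in(0,\kappa\mu]$ and $\gamma\in[0,\rho/2)$. There are constants $C_1$ and $C$ such that, if $N\ge C_1L$ and $\lambda=1/\mu\ge C_1L$, then with probability at least $1-1/n$,*

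$$\|x^k-x^\circ\|^2\le C\lambda^3L^2R^2\quad\text{and}\quad f(x^k)-\min f\le C\lambda^2L^2R^2\qquad\text{for all }k\ge1.$$

*Proof* Work on the event of Lemma 3, on which (13) holds. The optimality condition of Step 3 is

$$(\mu+\rho)e^{k+1}+\nabla^\top(z-g)=\mu\nu+\rho e^k+\gamma(e^k-e^{k-1}),$$

with $z$ and $g$ as in Lemma 6 for $x=x^{k+1}$ and $x'=x^k$. Taking the inner product with $\lambda e^{k+1}$ gives

$$\begin{aligned}\|e^{k+1}\|^2+c\lambda\,TV(e^{k+1})\le{}&C\lambda\sqrt{K+B(x^k)}\,\|e^{k+1}\|\\&+\langle\nu+\lambda\rho e^k+\lambda\gamma(e^k-e^{k-1}),e^{k+1}\rangle.\end{aligned} \tag{15}$$

Recall that $\lambda\gamma\le\lambda\rho\le\kappa$. By (8) and (14), the terms involving $\nu$ or $e^0$ are at most $CL(TV(e^{k+1})+R\|e^{k+1}\|)$. For large $C_1$, their $TV$ part is absorbed by half of the $TV$ term on the left.

For $k=0$ we have $e^{-1}=e^0$, so (15) and Lemma 5 give

$$\|e^1\|^2+\lambda TV(e^1)\le C\lambda LR\|e^1\|.$$

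Hence the left side is at most $C\lambda^2L^2R^2$, and $B(x^1)\le TV(e^1)/(6t)\le C\lambda L^2R^2$.

For $k=1$, bound the terms involving $e^1$ by the Cauchy–Schwarz inequality. Then (15) gives

$$\|e^2\|^2+\lambda TV(e^2)\le C\lambda^{3/2}LR\|e^2\|,$$

so this left side is at most $C\lambda^3L^2R^2$.

Since $\phi$ is 1-Lipschitz, for $k=1,2$ we obtain from (8)

$$\lambda[f(x^k)-f(x^*)]\le\tfrac12\|e^k\|^2+|\langle\nu,e^k\rangle|+\lambda TV(e^k)\le C\lambda^3L^2R^2.$$

The quantity $\lambda\rho\|x^2-x^1\|^2$ obeys the same bound. By Lemma 1, therefore,

$$f(x^k)-f(x^*)\le C\lambda^2L^2R^2\qquad\text{for all }k\ge1.$$

The first assertion now follows from (13). That inequality also gives $\min f\ge f(x^*)-C\lambda R^2$, which proves the second. □

Taking $x^*=x^\circ$ and using (4), we obtain the rates in the abstract.

**Corollary 1** *In the setting of Theorem 2, let $\lambda=C_1L$. Suppose that $x^\circ$ is constant on the $M$ cells of a square grid, with nonzero jumps in $[h,H]$. Then, with probability at least $1-1/n$, every global minimizer $\hat x$ and every $k\ge1$ satisfy*

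$$\|\hat x-x^\circ\|^2\le C'M\log^3n,\qquad\|x^k-x^\circ\|^2\le C'M\log^6n,\qquad f(x^k)-\min f\le C'M\log^5n,$$

*where $C'$ depends only on $\phi,h,H,\kappa,\sigma$.*

## 5 A Lower Bound for Convex Models

In this section $\phi$ is any concave nondecreasing $C^1$ function with $\phi(0)=0$ and $\phi'(0)=1$. In particular, $\phi(r)=r$ is allowed.

If $f$ is convex, then $\phi'$ is $\mu$-Lipschitz. To see this, restrict $f$ to the images equal to $s\ge0$ on $\{p_1=1\}$ and to zero elsewhere. The restriction is $N(\mu s^2/2+\phi(s))$ plus an affine function, so $\mu s+\phi'(s)$ is nondecreasing. The case $A=1$ of the next theorem thus covers all convex instances of (1).

**Theorem 3** *Fix $\sigma>0$ and $A\ge1$. Let $N$ be even, let $x^*$ be the indicator of $\{p_1>N/2\}$, and let $b=x^*+\xi$ with independent $\mathcal N(0,\sigma^2)$ entries. There is $c=c(\sigma,A)>0$ such that, with probability tending to one as $N\to\infty$, the bound*

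$$\|x-x^*\|^2\ge c\,n^{1/4}$$

*holds simultaneously for*

*(a) every critical point $x$ of (1), for all $\mu>0$ and all $\phi$ such that $\phi'$ is $A\mu$-Lipschitz;*

*(b) the minimizer $x$ of $\frac12\|x-b\|^2+\lambda TV_1(x)$, for all $\lambda\ge0$.*

*Proof* Let $e=x-x^*$ and $P=\{p:p_1=N/2\}$. We may assume $\|e\|\le N^{1/4}$, since otherwise there is nothing to prove. All the events used below depend on $\xi$ alone.

(a) We use (5). For $p\in P$ we have $(\nabla x^*)_p=u_1$, which gives $\|z_p-u_1\|\le2\|(\nabla e)_p\|$. The Lipschitz condition then yields

$$\|\zeta(p)-\lambda\phi'(1)u_1\|\le(A+2\lambda)\|(\nabla e)_p\|,\qquad\lambda\phi'(1)\ge\lambda-A. \tag{16}$$

We first bound $\lambda$. Summing (5) over $\{p_1\le N/2\}$ gives

$$\sum_{p\in P}\zeta_1(p)=\sum_{p_1\le N/2}(e_p-\xi_p).$$

With probability tending to one, the noise sum has size at most $N^{5/4}$. By (16) and the Cauchy–Schwarz inequality,

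$$N(\lambda-A)-(A+2\lambda)\sqrt{8N}\,\|e\|\le N\|e\|+N^{5/4}.$$

Hence $\lambda\le3N^{1/4}$ for large $N$.

Next apply (5) at $p\in P$ with $1<p_2<N$. Since $\zeta_1(p-u_1)\le\lambda$, (16) gives

$$(\xi_p-A)_+\le|e_p|+2(A+2\lambda)\big(\|(\nabla e)_p\|+\|(\nabla e)_{p-u_2}\|\big).$$

By the law of large numbers, the squares of the left sides add up to at least $cN$. The squares of the right sides add up to at most $C(A+\lambda)^2\|e\|^2$. Therefore $\|e\|^2\ge c\sqrt N=cn^{1/4}$.

(b) Now (5) holds with $|\zeta_i|\le\lambda$, and $\zeta_1(p)=\lambda$ whenever $\nabla_{(p,1)}x>0$. Thus $|\zeta_1(p)-\lambda|\le2\lambda|\nabla_{(p,1)}e|$ on $P$. As in (a), this gives $\lambda\le3N^{1/4}$.

Take $\lfloor N/\lceil\sqrt N\rceil\rfloor$ disjoint intervals $I\subset P$ of length $\lceil\sqrt N\rceil$. With probability tending to one, a fixed positive fraction of them satisfy $\sum_I\xi_p\ge7N^{1/4}$. Consider such an interval.

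If $\nabla_{(p,1)}x\le0$ for some $p\in I$, then $e_p^2+e_{p+u_1}^2\ge1/2$. Otherwise, summing (5) over $I$ gives $\sum_I\xi_p\le\sum_Ie_p+2\lambda$. Then $\sum_Ie_p\ge N^{1/4}$, and so $\sum_Ie_p^2\ge1/2$. Adding over these intervals completes the proof. □

## 6 Concluding Remarks

For block images with jumps in a fixed range, the advantage of the nonconvex model observed in [3] corresponds to a difference in rates. At any fixed noise level, warm-started InDCA has polylogarithmic error per block and nearly attains the global optimal value. Every convex instance of the model has polynomial error already for one edge, even if its parameters are chosen after seeing the data.

The results have several limits. They are asymptotic, we have not optimized the constants or the logarithmic powers, and they do not certify the particular parameter values used in [3]. By Example 2, the nearly parametric rate does not extend to edges of arbitrary orientation. Theorem 2 holds for every admissible inertial parameter, including $\gamma=0$, so it shows no advantage of inertia over the classical DC algorithm.

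Finally, Example 1 shows that some condition on the starting point is needed. We have not settled whether the convex isotropic estimate could replace the anisotropic one. The proof of Theorem 2 would apply as soon as the two conclusions of Lemma 5 were established for it.
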